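\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\so}{\mathsf{o}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Limit of Covariance Discrimination in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well two centered Gaussian classes can be told apart from training data when the dimension $p$ and the sample size are proportional. The covariance matrices are unknown, need not commute, and differ by $O(\sqrt p)$ in nuclear norm. This covers the regime in which regularized quadratic discriminant analysis (R-QDA) is known to have a nontrivial error. Under a stability condition on the pooled covariance, we attach to the two classes an explicit positive map $\mathcal T$ on matrices. When its asymptotic spectral radius is below one, the local minimax error over all classifiers is a Gaussian tail determined by the trace of $\mathcal T(1-\mathcal T)^{-1}$. A single classifier, built from cycles in the Gram matrix, attains this error without knowing the covariances. When the difference between the classes consists of repeated blocks, the threshold is sharp: from spectral radius one onward, the same classifier is asymptotically perfect, although R-QDA is not.
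\end{abstract}

\section{Introduction}

Two Gaussian classes with the same mean can be separated only through their covariance matrices. If these are known, quadratic discriminant analysis (QDA) is optimal. If they are estimated from a number of samples comparable to the dimension $p$, the estimates are inconsistent, and there is no reason for QDA or its regularized version, R-QDA, to remain optimal.

For classes that differ in their means, the proportional regime is well understood. The error of regularized linear rules is known \cite{ZD,DW}, the shrinkage has been optimized \cite{Lolas}, and the Bayes risk is known for white noise \cite{LM}. For classes that differ in their covariances, Elkhalil, Kammoun, Couillet, Al-Naffouri and Alouini \cite{EKCAA} computed the error of R-QDA. They found it to be nontrivial when $\Sigma_0-\Sigma_1$ has about $\sqrt p$ eigenvalues of order one, the others being $O(p^{-1/2})$. An oracle classifies such data perfectly. It is therefore natural to ask how much of the error is due to R-QDA, and how much is the unavoidable price of learning.

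Later work corrected QDA for dimension \cite{YC} and imbalance \cite{Bej}, and optimized it within parametric families for finitely many spikes \cite{SKA,Luo}. Kernel methods are known to exploit $\tr(\Sigma_0-\Sigma_1)$ and $\tr(\Sigma_0-\Sigma_1)^2$ at scale $\sqrt p$ \cite{CBG,KC}. These results concern particular rules. The lower bounds that we know of show that the oracle cannot be matched without sparsity \cite{CZ}, or locate phase boundaries in powers of $p$ \cite{WWY}. They do not give the value of the best error.

This paper computes that value. Our contributions are the following.
\begin{itemize}
\item We give an exact formula for the local minimax error over all classifiers. It allows colored and noncommuting covariances, unequal class sizes, and any ratio of dimension to sample size.
\item We construct one data-driven classifier that attains the formula throughout its range of validity.
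\item We exhibit a sharp transition to perfect classification inside the regime of \cite{EKCAA}. It can occur while both classes are below the threshold of Baik, Ben Arous and P\'ech\'e (BBP) \cite{BBP}.
\end{itemize}

Several ideas come from elsewhere. Likelihood ratios of subcritical spiked models of fixed rank are governed by spectral statistics and cycles \cite{OMH,BM}. Our formula involves the eigenvector overlaps of Ledoit and P\'ech\'e \cite{LP}. The operator that we invert in the lower bound is analogous to the preprocessing in \cite{BCMX}, and thresholds that combine several spiked matrices appear in \cite{YSL}. The proof also uses the random matrix estimates of \cite{KY,LinPan,BBvH}.

Section~\ref{sec:model} describes the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:rule} constructs the classifier, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

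\textbf{Notations:} $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle M,M'\rangle=\tr M^TM'$. We identify $B\otimes B'$ with the map $M\mapsto BMB'^T$. For a linear map on matrices, $\Tr$ is its trace and $\|\cdot\|$ is its operator norm for the Frobenius inner product. $\Phi$ is the standard normal distribution function. All quantities may depend on $p$, except constants such as $C$.

\section{Binary Classification from Covariances}\label{sec:model}

Class $\mathcal C_i$, $i\in\{0,1\}$, has law $\mathcal N(0,\Sigma_i)$ on $\mathbb R^p$. We observe $n_i$ independent training samples from it, and put $n=n_0+n_1$, $\pi_i=n_i/n$ and $c=p/n$. A classifier $\phi$ is any measurable, possibly randomized, function of the training set and of an independent test point. Its error $\epsilon(\phi)$ is the mean of the two class-conditional error probabilities, averaged over the training set.

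We encode the classes by $y^{(0)}=\sqrt{\pi_1/\pi_0}$ and $y^{(1)}=-\sqrt{\pi_0/\pi_1}$, and set
\[
\Sigma=\pi_0\Sigma_0+\pi_1\Sigma_1,\qquad \Delta=\sqrt{\pi_0\pi_1}\,(\Sigma_0-\Sigma_1),\qquad A=\Sigma^{-1/2}\Delta\Sigma^{-1/2}.
\]
Thus $\Sigma_i=\Sigma+y^{(i)}\Delta$.

To define the best error at a given pair, we must exclude rules that know its eigenvectors. For small $\delta\ge0$, let $\mathcal N_\delta$ consist of all simultaneous orthogonal conjugates of the pairs $\Sigma_i'=\Sigma'+y^{(i)}\Delta'$ such that
\[
\|\Sigma'-\Sigma\|\le\delta,\quad \|\Delta'-\Delta\|\le\delta,\quad \|\Delta'\|_*\le\|\Delta\|_*,\quad \tr(\Delta'-\Delta)\Sigma'^j=0\quad(j\ge0).
\]
The last two conditions keep the perturbation in the scaling regime and stop it from erasing the signal carried by the small eigenvalues of $\Delta$. The local minimax error is
\[
\epsilon^\star_\delta=\inf_\phi\ \sup_{\mathcal N_\delta}\ \epsilon(\phi).
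\]
By averaging over rotations, $\epsilon_0^\star$ is the smallest error at $(\Sigma_0,\Sigma_1)$ of an orthogonally invariant classifier. R-QDA, nearest neighbors, and machines with radial or inner-product kernels are all invariant.

\section{Main Results}\label{sec:main}

\subsection{Technical Assumptions}

Let $s_1,\dots,s_p$ be the eigenvalues of $\Sigma$. We let $p\to\infty$ and assume the following for some constant $C_0$.

\begin{assumption}[Data scaling]\label{A1} $C_0^{-1}\le p/n_i\le C_0$.\end{assumption}
\begin{assumption}[Covariance scaling] $C_0^{-1}I\preceq\Sigma_i\preceq C_0I$.\end{assumption}
\begin{assumption}[Class separation] $\|\Sigma_0-\Sigma_1\|_*\le C_0\sqrt p$.\end{assumption}
\begin{assumption}[Stability]\label{A4} Every eigenvalue $s$ of $\Sigma$ satisfies
\[
\frac1n\sum_{j=1}^p\frac{s_j^2}{(s_j-s)^2+C_0^{-1}}\ge1+C_0^{-1}.
\]
\end{assumption}

The separation assumption is implied by Assumption~8 of \cite{EKCAA}. Assumption~\ref{A4} says that the pooled covariance has no spike at or beyond its BBP threshold. For a white bulk it amounts to $(s-1)^2<c$, with a margin. It also holds when the eigenvalues fill an interval with a limiting density bounded below, as for the Toeplitz matrix $(0.6^{|j-k|})$.

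\subsection{Deterministic Equivalents}

Let $\nu$ be the Mar\v cenko--Pastur law of the Gram matrix. Its Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$ is characterized on the upper half-plane, through $w=-1/m$, by
\begin{equation}\label{eq:MP}
z=\zeta(w):=w+\frac wn\sum_{j=1}^p\frac{s_j}{w-s_j},\qquad \operatorname{Im}w>0 .
\end{equation}
By Lemma~\ref{lem:det}, $w$ extends continuously to the real line and avoids the spectrum of $\Sigma$. Define
\[
a(\lambda,s)=\frac{|w(\lambda)|^2}{|w(\lambda)-s|^2}-1,
\]
and three positive maps on $p\times p$ matrices:
\[
\mathcal K(M)=\int a(\lambda,\Sigma)\,M\,a(\lambda,\Sigma)\,d\nu(\lambda),\qquad \mathcal A(M)=AMA,\qquad \mathcal T=\mathcal K\mathcal A .
\]
The information carried by cycles of length $k$ will be measured by
\begin{equation}\label{eq:dk}
d_k=\frac1n\Tr\mathcal T^k=\int\chi_k^2\,d\nu^{\otimes k},\qquad
\chi_k(\lambda_1,\dots,\lambda_k)=\frac1{\sqrt n}\tr\prod_{j=1}^k\big(a(\lambda_j,\Sigma)A\big).
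\end{equation}
Finally, define the asymptotic spectral radius and the error function
\[
\varrho=\inf_{k\ge1}\limsup_{p\to\infty}\|\mathcal T^k(I)\|^{1/k},\qquad
\Psi(x)=\Phi\Big(-\sqrt{\frac{x}{8\pi_0\pi_1}}\Big).
\]
If $\varrho<1$, then for large $p$ the quantity
\[
D=\sum_{k\ge1}d_k=\frac1n\Tr\big[\mathcal T(1-\mathcal T)^{-1}\big]
\]
is finite and bounded.

\subsection{The Optimal Error}

\begin{theorem}\label{th:main}
Under Assumptions \ref{A1}--\ref{A4}, if $\varrho<1$, then
\[
\lim_{\delta\downarrow0}\ \limsup_{p\to\infty}\ \big|\epsilon^\star_\delta-\Psi(D)\big|=0 .
\]
Suppose in addition that $\Sigma_i=\Sigma_*+P_i$, where $\Sigma_*$ has a bounded number of distinct eigenvalues and $\rank P_i=O(\sqrt p)$. Then also $\epsilon_0^\star-\Psi(D)\to0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The upper bound comes from one classifier, whose analysis requires no condition on $\varrho$.

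\begin{theorem}\label{th:rule}
The classifier $\widehat\phi$ of Section~\ref{sec:rule} depends only on the data. For every fixed $k$ and $C_0$, uniformly over the models satisfying Assumptions \ref{A1}--\ref{A4},
\[
\epsilon(\widehat\phi)\le\Psi(d_1+\dots+d_k)+o(1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rule}.\end{proof}

\begin{corollary}[Sharp transition]\label{cor:phase}
Under Assumptions \ref{A1}--\ref{A4}, let $\Sigma_i=\Sigma_b\oplus(I_J\otimes\Theta_i)$, where $J\asymp\sqrt p$ and $\Theta_0,\Theta_1$ are fixed matrices. Suppose that $c$, $\pi_0$ and the spectral distribution of $\Sigma_b$ converge. If $\varrho<1$, then $\liminf\epsilon^\star_\delta>0$ for each $\delta>0$. If $\varrho\ge1$, then $\epsilon(\widehat\phi)\to0$.
\end{corollary}

\begin{corollary}[Spiked classes]\label{cor:spike}
Under the first two assumptions, let $\Sigma_i=I+P_i$ with $\rank P_i=O(\sqrt p)$, and suppose that $\limsup\|\sum_i\frac{n_i}pP_i^2\|<1$. Then
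\[
\epsilon_0^\star=\Phi\Bigg(-\sqrt{\frac1{8p}\Tr\Big[\Big(1-\sum_{i=0}^1\frac{n_i}p\,P_i\otimes P_i\Big)^{-1}(P_0-P_1)^{\otimes2}\Big]}\Bigg)+o(1).
\]
\end{corollary}
\begin{proof}[Proof of the corollaries]See Appendix~\ref{app:cor}.\end{proof}

\subsection{Some Special Cases}

a) If $\Sigma=I$, then $a(\lambda,1)=\lambda/c-1$ on the support of $\nu$, and $d_k=(\tr\Delta^k)^2/(nc^k)$. The terms $d_1$ and $d_2$ involve the two traces used by kernel methods. When $\Delta$ has $\sqrt p$ eigenvalues of order one, cycles of every length can contribute at the same order.

b) Let $\Sigma_0=I$, and let $\Sigma_1-I$ be $\theta$ times a projection of rank $\lfloor t\sqrt p\rfloor$. For $\limsup\theta^2n_1/p<1$,
\[
\epsilon_0^\star=\Phi\Big(-\frac{t|\theta|}{\sqrt{8(1-\theta^2n_1/p)}}\Big)+o(1).
\]

c) Let $n_0=n_1$ and $\Sigma_i=I+(-1)^i\theta S$ with $0<\theta<1$. Here $S$ has $\lfloor t\sqrt p\rfloor$ eigenvalues equal to $1$, as many equal to $-1$, and no other nonzero eigenvalue. If $p/n$ converges, and $c$ denotes its limit, then
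\[
\epsilon_0^\star\to
\begin{cases}
\Phi\Big(-t\theta^2\sqrt{\dfrac{2c}{c^2-\theta^4}}\Big),&\theta^2<c,\\[6pt]
0,&\theta^2\ge c.
\end{cases}
\]
The BBP threshold of either class is $\theta^2=2c$, and the pooled covariance is white. Perfect classification is thus possible with no supercritical spike in any of the three covariances. In contrast, R-QDA with any fixed regularization has an error bounded away from zero for every $\theta$, by \cite[Theorem 2, Proposition 2 and Remark 3]{EKCAA}.

\section{A Consistent Estimator of the Optimal Discriminant}\label{sec:rule}

Append the test point to the training set as $x_{n+1}$, and form the Gram matrix $K=(x_l^Tx_{l'}/n)_{l,l'\le n+1}$. Let $\widehat L$ be the diagonal matrix of the encoded labels, with $0$ in the last position. Let $\widehat f_0=1,\widehat f_1,\dots$ be the orthonormal polynomials of the empirical spectral distribution of $K$.

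For $q\ge1$, let $\mathcal W_q$ be the set of words $\alpha=(\alpha_1,\dots,\alpha_k)$ with $1\le k\le q$ and $1\le\alpha_j\le q$. Define
\[
\widehat F_\alpha=\widehat f_{\alpha_1}(K)\,\widehat L\,\widehat f_{\alpha_2}(K)\cdots\widehat L\,\widehat f_{\alpha_k}(K),\qquad
\widehat\Gamma=\sum_{\alpha\in\mathcal W_q}\tr(\widehat F_\alpha\widehat L)\,\widehat F_\alpha .
\]
The rule $\widehat\phi_q$ chooses $\mathcal C_0$ when
\begin{equation}\label{eq:rule}
\widehat\Gamma_{n+1,n+1}-\frac1{2n_0}\sum_{l\le n:\,x_l\in\mathcal C_0}\widehat\Gamma_{ll}-\frac1{2n_1}\sum_{l\le n:\,x_l\in\mathcal C_1}\widehat\Gamma_{ll}+\frac\xi q>0 .
\end{equation}
The independent standard normal variable $\xi$ only breaks ties when there is no signal. We take $\widehat\phi=\widehat\phi_{q_p}$ for a universal sequence $q_p\to\infty$. It is chosen in Appendix~\ref{app:rule}, and can be taken slow enough for the rule to use polynomially many arithmetic operations.

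\begin{remark}
Up to the last term, \eqref{eq:rule} is the nearest-centroid rule for the features $\sqrt n(\widehat F_\alpha)_{ll}$. Each feature sums over closed walks in the Gram matrix that start at $x_l$ and read $k-1$ labels. Orthogonality removes the leading effect of the label of $x_l$ on its own features, so no sample splitting is needed.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

At the scale $\sqrt p$, the covariance information that can be learned is the sum of the cycle contributions $d_k$. Below the threshold no classifier extracts more. The lower bound rests on an integration by parts along directions that preserve the Gram matrix. It shows that the score of the labels is asymptotically a combination of cycles.

The results have limits. The classes are centered. For a general pooled spectrum, the lower bound uses an arbitrarily small neighborhood rather than $\delta=0$. When $\varrho\ge1$ because of a few directions only, we have just the upper bound of Theorem~\ref{th:rule}. We also give no rate of convergence and no practical choice of $q$.

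\appendices

\section{Properties of the Deterministic Equivalents}

We recall that $\nu$ is supported in a bounded interval $[0,C]$ and has a continuous density away from zero \cite{SC}.

\begin{lemma}\label{lem:det}
Under Assumptions \ref{A1}--\ref{A4}, the following hold.
\begin{enumerate}
\item[(i)] $w$ extends continuously to the closed upper half-plane, at distance at least $\eta_0(C_0)>0$ from the spectrum of $\Sigma$. If $\frac1n\sum_j\delta_{s_j}$ converges weakly, then $w$ converges locally uniformly, to a limit determined by the limiting measure. In particular, the functions $\lambda\mapsto a(\lambda,\Sigma)$ are uniformly bounded and equicontinuous on compact sets.
\item[(ii)] For each eigenvalue $s$ of $\Sigma$, $\nu_s=(1+a(\cdot,s))\nu$ is a probability measure with Stieltjes transform $m/(1+sm)$.
\item[(iii)] Replace the pair by a member of $\mathcal N_\delta$, and $n$ by a number in $[n,(1+\delta)n]$. For fixed $k$, the changes in $d_k$ and $\|\mathcal T^k(I)\|$ tend to zero with $\delta$, uniformly in $p$.
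\item[(iv)] If $\varrho<1$, there are $C$ and $\vartheta\in(0,1)$ such that $\|\mathcal T^k(I)\|+\|\mathcal T^k\|+d_k\le C\vartheta^k$ for all $k$ and all large $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\psi(w)=\frac1n\sum_js_j^2|w-s_j|^{-2}$. Since $\operatorname{Im}z=(1-\psi(w))\operatorname{Im}w$, we have $\psi(w(z))<1$. Assumption~\ref{A4} gives $\psi\ge1+C_0^{-1}$ within a fixed distance $\eta_0$ of the spectrum. Also $|w-z|\le C$.

For $z$ in the closed upper half-plane, $\zeta(w)=z$ has at most one solution there with $\psi(w)\le1$. Indeed, two distinct solutions would satisfy
\[
\frac1n\sum_j\frac{s_j^2}{(w-s_j)(w'-s_j)}=1 .
\]
Equality in the Cauchy--Schwarz inequality then forces $w'=\bar w$, so both are real and equal. The same argument applies to a limiting measure. Boundedness and uniqueness of limit points now give both continuity and convergence.

(ii) The function $m/(1+sm)=1/(s-w)$ preserves the upper half-plane, is bounded, and behaves as $-1/z$ at infinity. It is therefore the transform of the probability density $\operatorname{Im}w/(\pi|w-s|^2)$. Where $w\ne0$, $\nu$ has density $\operatorname{Im}w/(\pi|w|^2)$. Where $w=0$, we have $1+a=0$.

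(iii) The assumptions survive with a larger $C_0$. Undo the rotation. By (i) and compactness, $\nu$ changes by $o(1)$ weakly and $a(\lambda,\Sigma)$ by $o(1)$ in norm. This proves the claim for $\mathcal T^k(I)$. Write $\chi_k=n^{-1/2}\tr\prod_j a(\lambda_j,\Sigma)\Sigma^{-1}\Delta$ and replace one factor at a time, starting with the functions of $\Sigma$. Each error is $o(1)$ as long as another factor $\Delta$ or $\Delta'$ can be bounded in nuclear norm. The only exception is the replacement of $\Delta$ when $k=1$. That error is zero by the trace condition in $\mathcal N_\delta$.

(iv) Positivity makes $\|\mathcal T^k(I)\|$ submultiplicative. Since $\mathcal T^k$ is an integral of maps $B\otimes B$, the Cauchy--Schwarz inequality gives $\|\mathcal T^k\|^2\le\|\mathcal T^k(I)\|\,\|\mathcal T^{*k}(I)\|$, where $\mathcal T^{*k}=\mathcal A\mathcal T^{k-1}\mathcal K$. Finally, $d_k\le n^{-1}\|\mathcal T^{k-1}\|\|\mathcal K\|\|A\|_*^2$.
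\end{proof}

\section{Proof of Theorem \ref{th:rule}}\label{app:rule}

\subsection{Notations}

Let $X$ have independent rows $x_l^T/\sqrt n$, of which $\pi_in+O(1)$ belong to $\mathcal C_i$. Let $K=XX^T$, and let $L$ be the diagonal matrix of the true labels $y_l$. The law of $K$ is invariant under orthogonal conjugation within each class.

Let $f_0=1,f_1,\dots$ be the orthonormal polynomials of $\nu$. Every weak limit of $\nu$ has infinite support. Hence the coefficients of each $f_j$ are bounded, and are Lipschitz functions of finitely many moments. Define $F_\alpha$ as $\widehat F_\alpha$, with $f_j,L$ in place of $\widehat f_j,\widehat L$, and put
\[
\beta_\alpha=\int\chi_k\prod_{j=1}^kf_{\alpha_j}(\lambda_j)\,d\nu^{\otimes k},\qquad
\Gamma_q=\sqrt n\sum_{\alpha\in\mathcal W_q}\beta_\alpha F_\alpha,\qquad B_q=\sum_{\alpha\in\mathcal W_q}\beta_\alpha^2 .
\]
Reversing $\alpha$ preserves $\beta_\alpha$, so $\Gamma_q$ is symmetric. By Lemma~\ref{lem:det}(ii), $\chi_k$ has mean zero in each variable. Parseval's identity therefore gives $\sum\beta_\alpha^2=d_k$, summed over the words of length $k$ with positive letters. The convergence is uniform over the models, by equicontinuity and polynomial approximation.

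Let $x,y$ be free random variables for a trace $\tau$, with laws $\nu$ and $\sum_i\pi_i\delta_{y^{(i)}}$. Then $\tau(y)=0$ and $\tau(y^2)=1$. The words that alternate between $y$ and the $f_j(x)$, $j\ge1$, including the empty word, are orthonormal. Let $u=P(x)\,yf_{j_1}(x)y\cdots f_{j_e}(x)y\,P'(x)$, with $e\ge0$, all $j_i\ge1$, and $P,P'$ polynomials. Expanding $P$ and $P'$ in the $f_j$ gives
\begin{equation}\label{eq:free}
\tau(u)=0,\qquad \tau(yu)=\tau(P)\tau(P')\,1_{\{e=0\}} .
\end{equation}

\subsection{Traces of Cycles}

\begin{lemma}\label{lem:wick}
For a fixed noncommutative polynomial $P$, integer $j$ and word $\alpha$, with errors measured in $L^2$,
\[
\tr P(K,L)=n\tau(P(x,y))+O(\sqrt n),\quad \tr K^j=n\tau(x^j)+O(1),\quad \tr F_\alpha L=\sqrt n\,\beta_\alpha+O(1).
\]
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality bounds the variances by a constant. For the means we use Wick's formula, with $\E X_{lb}X_{l'b'}=n^{-1}\delta_{ll'}(\Sigma+y_l\Delta)_{bb'}$.

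Take a monomial $P$ with $N$ letters $K$. Each pair in a pairing carries either $\Sigma$ or $L\otimes\Delta$. Each term is $n^{-N}$ times a product of at most $N+1$ traces, and there are $N+1$ only for noncrossing pairings. The other pairings contribute $O(1)$. Noncrossing pairings correspond to noncrossing partitions of the letters $K$, with one trace over $\mathbb R^p$ for each block. A trace containing $\Delta$ is $O(\sqrt n)$. So the terms in which two or more blocks contain $\Delta$ also contribute $O(1)$.

Suppose that exactly one block $V$ contains $\Delta$. Let $u_1,\dots,u_{|V|}$ be the words lying cyclically between its letters. Summing over the pairings inside these gaps gives
\begin{equation}\label{eq:wick}
\E\tr P=n\tau(P)+\sum_{V\ne\emptyset}\Big\{\tr\prod_t\big(\tau(u_t)\Sigma+\tau(yu_t)\Delta\big)-\tr\prod_t\tau(u_t)\Sigma\Big\}+O(1).
\end{equation}
This proves the first claim. It also proves the second, because $\tau(yx^b)=0$.

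Now take $P=F_\alpha L$, and expand into monomials only the factors $f_{\alpha_j}$ that $V$ meets. If $V$ misses a factor, the term vanishes by \eqref{eq:free}. Otherwise, each gap $x^byx^{b'}$ contributes $\tau(x^b)\tau(x^{b'})\Delta$, and each gap $x^b$ contributes $\tau(x^b)\Sigma$. Since $\tau(P)=0$,
\[
\E\tr F_\alpha L=\tr\prod_j\big(\widetilde f_{\alpha_j}(\Sigma)\Delta\big)+O(1),
\]
where $f\mapsto\widetilde f$ is the linear map given by
\[
\widetilde{x^j}(s)=\sum_{e\ge1}s^{e-1}\sum_{b_0+\dots+b_e=j-e}\ \prod_{t=0}^e\tau(x^{b_t}).
\]
For large $|z|$ we have $\sum_b\tau(x^b)z^{-b-1}=1/w$. Hence
\[
\sum_jz^{-j-1}\,s\,\widetilde{x^j}(s)=\sum_{e\ge1}s^ew^{-e-1}=\frac1{w-s}-\frac1w .
\]
By Lemma~\ref{lem:det}(ii), this says that $s\widetilde f(s)=\int f(\lambda)a(\lambda,s)\,d\nu(\lambda)$. The third claim follows.
\end{proof}

\subsection{A Central Limit Theorem}

\begin{lemma}\label{lem:clt}
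Fix $q$ and a set $\mathcal I$ of rows of fixed size. Let $\overline\Gamma=n^{-1}\tr\Gamma_q$.
\begin{enumerate}
\item[(i)] The mean of $(\Gamma_q)_{ll}$ over class $i$ is $\overline\Gamma+y^{(i)}B_q+o_P(1)$.
\item[(ii)] Along subsequences where the parameters converge, the variables $(\Gamma_q)_{ll}-\overline\Gamma$, $l\in\mathcal I$, are asymptotically independent with laws $\mathcal N(y_lB_q,2B_q)$. Each off-diagonal entry has second moment at most $CB_q+o(1)$, with $C$ independent of $q$.
\item[(iii)] For $l,l'\in\mathcal I$, $(F_\alpha)_{ll'}=O_P(n^{-1/2})$. Adding to $L$ a bounded matrix supported on $\mathcal I\times\mathcal I$ changes these entries by $O_P(1/n)$, uniformly in the perturbation.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection on class $i$ is $\Pi_i=\pi_i(I+y^{(i)}L)$, so (i) follows from Lemma~\ref{lem:wick}. That lemma and orthonormality also give, in $L^1$,
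\[
n^{-2}\|\Gamma_q\|_F^2=B_q+o(1),\qquad n^{-2}\|\Pi_i\Gamma_q\Pi_i\|_F^2=\pi_i^2B_q+o(1).
\]
The bound on off-diagonal entries follows by exchangeability.

Conjugate $K$ by independent Haar matrices within the classes. Conditionally on the original $K$, the diagonal entries become quadratic forms of $\Pi_i\Gamma_q\Pi_i$ in finitely many uniform orthonormal vectors. Subtract the class mean. By Gram--Schmidt, we may then use independent Gaussian vectors with entries of variance $(\pi_in)^{-1}$, at a cost $o_P(1)$. Since $\|\Gamma_q\|/n\to0$ in probability, Lyapunov's theorem proves (ii).

The same representation shows that $(F_\alpha)_{ll'}$ is within $O_P(n^{-1/2})$ of $\delta_{ll'}$ times the class mean of the diagonal. That mean is $O_P(n^{-1/2})$ by Lemma~\ref{lem:wick}. A perturbation of $L$ adds terms that are products of at least two such entries, for subwords of $\alpha$. This proves (iii).
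\end{proof}

\subsection{End of the Proof}

Fix $q$. By Lemma~\ref{lem:wick}, the coefficients of $\widehat f_j-f_j$ are $O_P(1/n)$. The matrix $\widehat L-L$ has rank one, so it changes traces by $O_P(1)$. By Lemmas \ref{lem:wick} and \ref{lem:clt}(iii), replacing $\widehat\Gamma$ by $\Gamma_q$ changes the score \eqref{eq:rule} by $o_P(1)$.

We have $y^{(0)}-y^{(1)}=(\pi_0\pi_1)^{-1/2}$. Under $\mathcal C_i$, the score is therefore asymptotically normal with mean $(-1)^iB_q/(2\sqrt{\pi_0\pi_1})$ and variance $2B_q+q^{-2}$. Thus
\[
\epsilon(\widehat\phi_q)=\Phi\Big(-\frac{B_q}{2\sqrt{\pi_0\pi_1(2B_q+q^{-2})}}\Big)+o(1).
\]
This holds for every sequence of models, hence uniformly for fixed $C_0$. Choose increasing integers $p_q$ such that the remainder is at most $1/q$ when $p\ge p_q$ and $C_0=q$. Put $q_p=\max\{q:p_q\le p\}$. Then $\epsilon(\widehat\phi)=\Psi(B_{q_p})+o(1)$, and $B_{q_p}\ge d_1+\dots+d_k-o(1)$ for each fixed $k$. \qed

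\section{Proof of Theorem \ref{th:main}}\label{app:main}

The upper bounds follow from Theorem~\ref{th:rule} and Lemma~\ref{lem:det}(iii)--(iv). We prove that $\liminf(\epsilon_\delta^\star-\Psi(D))\ge0$ for every $\delta>0$, and for $\delta=0$ in the second case. We may pass to subsequences.

\subsection{Reduction to a Block Model}

Fix a small $\eta>0$. Round the eigenvalues of $\Sigma$ to a grid of mesh $\eta$, obtaining $\Sigma'$ with spectral projections $E_j$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ collects the eigenvalues of modulus at most $\eta$, and put $t_j=\tr E_j\Delta_2$. When $t_j\ne0$, choose a projection $E_j'\preceq E_j$ of rank $\lceil|t_j|/\eta\rceil$. Set
\[
\Delta'=\Delta_1+\sum_{j:\,t_j\neq0}t_jE_j'/\rank E_j' .
\]
Since $\sum_j|t_j|\le\|\Delta_2\|_*$, the new pair belongs to $\mathcal N_{2\eta}$, and $\rank\Delta'=O(\sqrt p)$. The ranges of the $E_j\Delta'$ span a subspace of dimension $O(\sqrt p)$ that is invariant under $\Sigma'$ and contains the range of $\Delta'$. In the second case of the theorem no perturbation is needed: apply the spectral projections of $\Sigma_*$ to the ranges of $P_0$ and $P_1$.

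Extra samples can only help. We therefore multiply the number of samples in both classes by a factor slightly above one, keeping the constants $\pi_i,y^{(i)}$, and call the new total $n$. By Lemma~\ref{lem:det}(iii)--(iv), these operations preserve $\varrho<1$ and change $D$ by an arbitrarily small amount. It remains to prove the bound, over rotations alone, in the following model.
\begin{itemize}
\item $\Sigma=\Sigma_b\oplus\Theta$, where $\Theta$ has size $r=O(\sqrt n)$. The matrix $A$ is supported on the second block, and we regard it as $r\times r$.
\item $\frac1n\sum_j\delta_{s_j}$ converges to a measure $H$ with finitely many atoms. The numbers $\pi_i$ and $D$ converge.
\item The mass $c_\infty$ of $H$ is not $1$, and $1$ is not a critical value of $\psi_H(u)=\int s^2(u-s)^{-2}dH(s)$ on the real line.
\end{itemize}
The last condition excludes only finitely many multiplying factors.

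Write $X=(Z\Sigma_b^{1/2},\,Y\Theta^{1/2})$. The entries of $Z$ are independent $\mathcal N(0,1/n)$. Independently, the rows of the $n\times r$ matrix $Y$ are $\mathcal N(0,(I+y_lA)/n)$. Thus
\[
K=K_b+Y\Theta Y^T,\qquad K_b=Z\Sigma_bZ^T .
\]
Sans-serif letters denote operators on $n\times r$ matrices. Put $\sbb=L\otimes A$ and $\widetilde Y=(1+\sbb)^{-1}Y$. The density of $(Z,Y)$ is proportional to
\begin{equation}\label{eq:density}
\exp\big(-\tfrac n2\|Z\|_F^2-\tfrac n2\langle Y,\widetilde Y\rangle\big).
\end{equation}
In the next three subsections, estimates hold with overwhelming probability, meaning $1-O(n^{-C})$ for every $C$. Matrix errors are in spectral norm unless stated otherwise.

\subsection{Spectral Preliminaries}

A subscript $b$ refers to $\Sigma_b$, and $c_b=(p-r)/n$. Removing $r$ eigenvalues preserves Assumption~\ref{A4} with a larger constant. So $w_b$ stays away from the whole spectrum of $\Sigma$.

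Let $\mathcal S$ be the nonzero part of the support of the limit of $\nu$. On the real line, $\zeta_H'=1-\psi_H$, and the roots of $\psi_H=1$ are simple. By the description of the support in \cite{SC} and \cite[Section 2.2]{KY}, $\mathcal S$ is a finite union of disjoint compact intervals in $(0,\infty)$. The density is positive inside them, and their endpoints are nondegenerate critical values of $\zeta_H$. There is an atom at zero exactly when $c_\infty<1$. Since $\zeta_b\to\zeta_H$ analytically near the range of $w$, the same description holds for $\nu_b$, uniformly for large $n$.

Thus the edges of $\nu_b$ are separated from each other and from zero, its density is bounded below away from the edges, and $|1+sm_b|$ is bounded below. These are the regularity conditions of \cite{KY,LinPan}, from which we take two results. Let $\lambda_j$ and $u_j$ be the nonzero eigenvalues and the corresponding eigenvectors of $\Sigma_b^{1/2}Z^TZ\Sigma_b^{1/2}$. Let $\gamma_j$ be the matching quantiles of $\nu_b$, and $\iota_j\ge1$ the rank of $j$ counted from the nearest edge. For every $\eta>0$,
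\begin{equation}\label{eq:input}
|\lambda_j-\gamma_j|\le n^{\eta-2/3}\iota_j^{-1/3},\qquad
\Big|\gamma_j\,u_j^T\Sigma_b^{-1}u_j-\frac1n\tr|I+m_b(\gamma_j)\Sigma_b|^{-2}\Big|\le n^{\eta-1/6}\iota_j^{-1/3}.
\end{equation}
The first bound is the rigidity theorem of \cite{KY}. The second is \cite[Corollary 2.3]{LinPan}.

If $M$ is bounded and independent of $Y$, the Hanson--Wright inequality and a net of the sphere of $\mathbb R^r$ give
\begin{equation}\label{eq:HW}
Y^TMY=\tfrac1n(\tr M)I+\tfrac1n(\tr LM)A+O(n^{-1/4}),\qquad Y^T\widetilde Y=I+O(n^{-1/4}).
\end{equation}
Let $G_b=(K_b-z)^{-1}$ and $G=(K-z)^{-1}$, with $z$ in a compact set away from the limiting support. Rigidity gives $\frac1n\tr G_b=m_b+O(n^{-1/2})$. Concentration on the orthogonal group gives $\frac1n\tr LG_b=O(n^{-1/2})$. Hence, uniformly in $z$,
\begin{equation}\label{eq:wood}
Y^TG_bY=m_bI+O(n^{-1/4}),\qquad G_bY=GY(I+\Theta Y^TG_bY).
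\end{equation}
We have $\det(K-z)=\det(K_b-z)\det(I+\Theta Y^TG_bY)$, and $I+m_b\Theta$ has a bounded inverse. So the spectrum of $K$ is within $o(1)$ of the limiting support.

If $c_\infty<1$, then $z(I+\Theta Y^TG_bY)$ is holomorphic near zero. By the maximum principle it is close to $zI+zm_b\Theta$, which is invertible on a fixed disc because $zm_b\to c_b-1$ as $z\to0$. So $K$ has no small nonzero eigenvalue. In all cases its pseudoinverse satisfies $\|K^+\|\le C$.

At interior points $\lambda$ of $\mathcal S$, the limits of $w(\lambda)$ and $\overline{w(\lambda)}$ are simple roots of $\zeta_H=\lambda$. Indeed, $|\int s^2(w-s)^{-2}dH|\le1$ there, and the integral cannot equal $1$ for nonreal $w$. At an endpoint the two roots merge into a double root. By Rouch\'e's theorem, for $z$ in a fixed complex neighborhood of $\mathcal S$, the equation $\zeta_b(w)=z$ has two corresponding roots $w_\pm(z)$. Their symmetric functions are holomorphic, and one of them is $w_b(z)$. Put $m_\pm=-1/w_\pm$ and
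\[
h=1+z(m_++m_-),\qquad g=zm_+m_- .
\]
If $c_\infty<1$, also define $h=c_b$ and $g=-m_b(1-c_b+zm_b)$ near zero. Both functions are holomorphic and uniformly bounded, and
\begin{equation}\label{eq:quad}
hm_b=g+m_b+zm_b^2 .
\end{equation}

\begin{lemma}\label{lem:h}
$\big(c_bI-\E[ZZ^T\mid K_b]\big)Y=h(K)Y+g(K)Y\Theta+O(n^{-1/4})$.
\end{lemma}

\begin{proof}
Given $K_b$, the law of $Z$ is invariant under reflection along any eigenvector of $K_b$. So $\E[ZZ^T\mid K_b]$ is diagonal in an eigenbasis of $K_b$. It vanishes on the kernel, and its other entries are $\lambda_j\E[u_j^T\Sigma_b^{-1}u_j\mid K_b]$.

Inside the support, put $T=m_b\Sigma_b(I+m_b\Sigma_b)^{-1}$. Equation \eqref{eq:MP} and its imaginary part give $\frac1n\tr T=1+\lambda m_b$ and $\frac1n\tr|T|^2=1$. Therefore
\[
\tfrac1n\tr|I+m_b\Sigma_b|^{-2}=\tfrac1n\tr|I-T|^2=c_b-1-2\lambda\operatorname{Re}m_b=c_b-h(\lambda).
\]
Let $N=c_bI-\E[ZZ^T\mid K_b]-h(K_b)$. Then $\|N\|\le C$, since $ZZ^T\preceq CK_b$. Summing the squares in \eqref{eq:input} and applying Jensen's inequality gives $\|N\|_F\le n^{1/4}$, with room to spare. Since $N$ is independent of $Y$, the usual Gaussian norm bound gives
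\[
\|NY\|\le Cn^{-1/2}\big(\|N\|_F+n^{1/4}\|N\|\big)=O(n^{-1/4}).
\]
Next, integrate along a contour surrounding the limiting support. By \eqref{eq:wood},
\[
h(K_b)Y=-\frac1{2\pi\mathrm i}\oint h(z)G(z)Y(I+m_b(z)\Theta)\,dz+O(n^{-1/4}).
\]
Insert \eqref{eq:quad}. The function $(m_b+zm_b^2)G$ is holomorphic outside the contour and is $O(|z|^{-2})$, so its integral vanishes. What remains is $h(K)Y+g(K)Y\Theta$.
\end{proof}

A function $\omega(\lambda,s)$ defines an operator $\omega(K,\Theta)$ through the commuting pair $K\otimes I$, $I\otimes\Theta$. Let
\[
\omega(\lambda,s)=\frac{\lambda}{\lambda+(h(\lambda)-1)s+g(\lambda)s^2}=\frac1{(1+sm_+)(1+sm_-)}
\]
for $\lambda$ near $\mathcal S$, and let $\omega(0,s)=0$. Put $\so=\omega(K,\Theta)$ and $\sa=\so-1$. On the support of $\nu_b$ the two roots are conjugate, and $w(0)=0$ when $c<1$. Lemma~\ref{lem:det}(i) thus gives $\|\sa-a(K,\Theta)\|=o(1)$.

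By equicontinuity, and since $\int a\,d\nu=0$, the function $a$ can be approximated uniformly on a large interval of $\lambda$, to any fixed accuracy, by
\begin{equation}\label{eq:approx}
a'(\lambda,s)=\sum_{j=1}^qf_j(\lambda)\varphi_j(s).
\end{equation}
Here $q$ is fixed and the $\varphi_j$ are bounded. We write $\sa'=a'(K,\Theta)$ and $\sa_0=a'(K_b,\Theta)$.

\subsection{Stability Below the Threshold}

\begin{lemma}\label{lem:stab}
There is a fixed $k$ such that $\|(\sa\sbb)^k\|\le1/2$. Hence $\sR=(1-\sa\sbb)^{-1}=\sum_{j\ge0}(\sa\sbb)^j$ is bounded, and the series converges geometrically, uniformly in $n$.
\end{lemma}

\begin{proof}
Given $k$, take the approximation \eqref{eq:approx} sufficiently accurate. The constants $C$ in \eqref{eq:null} and in Step 2 do not depend on $k$ or on the approximation.

\emph{Step 1: the bulk.} We claim that
\begin{equation}\label{eq:null}
\|(\sa_0\sbb)^j\|\le C(j+1)\vartheta^{j/2},\qquad 0\le j\le k.
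\end{equation}
We use \cite[Theorem 2.1]{BBvH}. Consider a self-adjoint Gaussian matrix $M_0+\sum_i\xi_iM_i$ of size $d$. Let $\sigma^2=\|\sum_{i\ge1}M_i^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. With probability at least $1-e^{-t^2}$, its spectrum lies within $C(\sqrt{v\sigma}(\log d)^{3/4}+vt)$ of that of the free model, in which the $\xi_i$ are free semicircular variables.

The operator $\mathsf P=((\sa_0\sbb)^j)^T(\sa_0\sbb)^j$ is a fixed polynomial in $Z\otimes I_r$, its transpose, and bounded deterministic matrices. The self-adjoint linearization \cite{And} of $\lambda-\mathsf P$ is a Gaussian matrix with $\sigma=O(1)$ and $v^2=O(r/n)$. It is invertible exactly when $\lambda-\mathsf P$ is. The norm of its inverse is at least $\|(\lambda-\mathsf P)^{-1}\|$ and is $O(1+\|(\lambda-\mathsf P)^{-1}\|)$. The same holds in the free model. Applying the theorem on a fine finite grid of $\lambda$ gives $\|\mathsf P\|\le\|\mathsf P_{\rm free}\|+o(1)$.

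In the free model only noncrossing pairings occur, so $K_b$ has law $\nu_b$ and is free from $L$. We may center $\sa_0$ and $\sbb$ exactly, at a cost $o(1)$. We follow the decomposition of \cite{RX} on the free product Hilbert space. For $\mathsf x\in\{\sa_0,\sbb\}$, let $\mathsf p$ project on the words that begin with a letter from its algebra. Then
\[
\mathsf x=\mathsf x^++\mathsf x^0+\mathsf x^-,\qquad \mathsf x^+=\mathsf p\mathsf x(1-\mathsf p),\quad \mathsf x^0=\mathsf p\mathsf x\mathsf p,\quad \mathsf x^-=(\mathsf x^+)^* .
\]
The two projections are orthogonal. An alternating product of length $2j$ is therefore a sum of $4j+1$ terms. Each is a string of $+$ factors, then at most one $0$ factor, then a string of $-$ factors.

Moreover, $(\mathsf x^+)^*(1\otimes M)\mathsf x^+=(1-\mathsf p)\otimes\mathcal E(M)$, where $\mathcal E$ is arbitrarily close to $\mathcal K$ for $\sa_0$ and to $\mathcal A$ for $\sbb$. By Lemma~\ref{lem:det}(iv), a string of $e\le2k$ factors of one sign has squared norm at most $C\vartheta^{e/2}$. This proves \eqref{eq:null}.

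\emph{Step 2: the informative block.} Let $\sU$ be the row of blocks $f_j(K_b)Y\otimes I_r$, $0\le j<q$. Expanding the powers of $K_b+Y\Theta Y^T$ gives
\[
\sa'=\sa_0+\sU\mathsf g\sU^T
\]
for a block matrix $\mathsf g$, bounded in terms of the approximation. By Lemma~\ref{lem:wick} with $\Delta=0$ and Gaussian concentration, normalized traces of polynomials in $(K_b,L)$ equal their free values up to $o(1)$. Equations \eqref{eq:HW} and \eqref{eq:free} therefore give
\[
\sU^T\sU=1+o(1),\qquad \sU^T\sbb\sU=\mathsf e+o(1),\qquad \sU^T\sbb(\sa_0\sbb)^j\sU=o(1)\quad(1\le j\le k).
\]
Here $\mathsf e$ has the single nonzero block $\mathsf e_{00}=A\otimes A$. In particular, $\mathsf g=\sU^T(\sa'-\sa_0)\sU+o(1)$, so $\|\mathsf g\|\le C$.

By \eqref{eq:wood}, $Y^TGY=m(I+m\Theta)^{-1}+o(1)$. Lemma~\ref{lem:det}(ii) then gives
\[
\mathsf g_{00}=\sum_{j=1}^qY^Tf_j(K)Y\otimes\varphi_j(\Theta)+o(1)=\int a(\lambda,\Theta)\otimes a'(\lambda,\Theta)\,d\nu(\lambda)+o(1).
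\]
So $\mathsf g_{00}\mathsf e_{00}$ is arbitrarily close to the restriction of $\mathcal T$ to the block. It follows that $\|(\mathsf e\mathsf g)^e\|\le C\vartheta^e$ for $e\le k$. Expanding the product, we obtain
\[
(\sa'\sbb)^k=(\sa_0\sbb)^k+\sum_{i+e+j=k-1}(\sa_0\sbb)^i\,\sU\mathsf g(\mathsf e\mathsf g)^e\sU^T\sbb\,(\sa_0\sbb)^j+o(1).
\]
By \eqref{eq:null}, its norm is at most $Ck^4\vartheta^{k/2}$. Choose $k$ so that this is below $1/4$, and then make the approximation accurate enough.
\end{proof}

\subsection{The Score of the Labels}

Write $\E_K$ for expectation given $K$, and let $Q=n\,\E_K[\widetilde YY^T]$.

\begin{proposition}\label{prop:score}
$\displaystyle\lim_{q\to\infty}\limsup_{n\to\infty}\ n^{-2}\,\E\big\|Q-Q^T-(\Gamma_qL-L\Gamma_q)\big\|_F^2=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: an exact identity.} For a fixed $n\times r$ matrix $V$, consider the vector field
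\[
\dot Y=K_bV,\qquad \dot Z=-Y\Theta V^TZ .
\]
It satisfies $\dot K=0$, and its divergence is $-nc_b\langle Y\Theta,V\rangle$. Integrate by parts against \eqref{eq:density}, using as test function $\langle Y,M\rangle$ times a smooth compactly supported function of $K$. Since $V$ is arbitrary, for every $M$ we get
\begin{equation}\label{eq:stein}
n\,\E_K[S\,\langle Y,M\rangle]=\E_K[K_b]\,M,\qquad S=K_b\widetilde Y+\big(c_bI-\E[ZZ^T\mid K_b]\big)Y\Theta .
\end{equation}
We have replaced $ZZ^T$ by its conditional mean. This is allowed because the other factors are functions of $(K_b,Y)$, and $Y$ is independent of $Z$.

\emph{Step 2: solving it.} By Lemma~\ref{lem:h} and \eqref{eq:HW},
\[
S=K\widetilde Y+(h(K)-I)Y\Theta+g(K)Y\Theta^2+E,\qquad \|E\|\le Cn^{-1/4},\quad\|E\|_F\le C .
\]
The columns of $Y$ lie in the range of $K$. By the definition of $\omega$,
\[
\so K^+(S-E)=\so\widetilde Y+(1-\so)Y=(1-\sa\sbb)\widetilde Y .
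\]
Let $\tr_2$ be the partial trace over $\mathbb R^r$, so that $\|\tr_2\mathsf M\|\le r\|\mathsf M\|$. Let $\mathsf c$ be $1$ or $1+\sbb$. Apply the $K$-measurable operator $\mathsf c\sR\so K^+$ to \eqref{eq:stein}, regard both sides as operators in $M$, and take $\tr_2$. With $W=\mathsf c\sR\so K^+E$, this gives
\begin{equation}\label{eq:solve}
\E_K[(\mathsf c\widetilde Y)Y^T]=\tfrac1n\tr_2(\mathsf c\sR\so)-\tfrac1n\tr_2(\mathsf c\sR\so)K^+\E_K[Y\Theta Y^T]-\E_K[WY^T].
\end{equation}
In Frobenius norm, the first term is $O(r/\sqrt n)=O(1)$ and the second is $O(r^{3/2}/n)=o(1)$.

Here we work on the $K$-measurable event where the spectral bounds and Lemma~\ref{lem:stab} hold, and where the bound on $E$ fails with negligible conditional probability. By Markov's inequality this event has overwhelming probability. The exceptional events do not matter, since $S$, $Y$, $Q$ and $\Gamma_q$ are bounded by polynomials in $n$ and $\|K\|$.

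\emph{Step 3: the last term.} We have $\|W\|_F\le C$. By Lemma~\ref{lem:stab} and \eqref{eq:approx}, for every $\eta>0$ the operator $\mathsf c\sR\so K^+$ is within $\eta$ of a sum of boundedly many bounded products $B\otimes B'$. Hence $\|W\|\le C_\eta\|E\|+\eta\|E\|_F$, and so $\|W\|=o(1)$.

Take two conditionally independent copies of $(W,Y)$ given $K$. Then
\begin{align*}
\|\E_K[WY^T]\|_F^2&=\E_K\tr(W_2^TW_1Y_1^TY_2)\\
&\le\big(\E_K\|W_2^TW_1\|_F^2\big)^{1/2}\big(\E_K\|Y_1^TY_2\|_F^2\big)^{1/2}=o(1)\,\|\E_K[YY^T]\|_F .
\end{align*}
For $\mathsf c=1+\sbb$, the left side of \eqref{eq:solve} is $\E_K[YY^T]$ itself. Its Frobenius norm $x$ satisfies $x\le C+o(1)\sqrt x$, so it is bounded. The last term of \eqref{eq:solve} is therefore $o(1)$ for both choices of $\mathsf c$. Taking $\mathsf c=1$ gives $\|Q-\tr_2(\sR\so)\|_F=o(n)$.

\emph{Step 4: cycles.} We have $\sR\so=1+\sR\sa+\sR\sa\sbb$, and $\sR\sa$ is symmetric. With the symmetric matrix $\Gamma=\tr_2[\sR\sa(I\otimes A)]$, it follows that
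\[
\|Q-Q^T-(\Gamma L-L\Gamma)\|_F=o(n).
\]
Truncate the series for $\sR$ and replace $\sa$ by $\sa'$. An operator error $\eta$ changes $\Gamma$ by at most $C\eta r\sqrt n\le C\eta n$ in Frobenius norm. The result is a finite sum $\sqrt n\sum_\alpha\beta'_\alpha F_\alpha$, where $\beta'_\alpha$ is defined as $\beta_\alpha$ with $a'$ in place of $a$. By Parseval's identity and Lemma~\ref{lem:det}(iv), $\sum_\alpha(\beta'_\alpha-\beta_\alpha)^2$ can be made arbitrarily small. Finally, for finitely many bounded coefficients $b_\alpha$, Lemma~\ref{lem:wick} gives
\[
n^{-2}\,\E\Big\|\sqrt n\sum_\alpha b_\alpha F_\alpha\Big\|_F^2=\sum_\alpha b_\alpha^2+o(1).
\]
We may therefore replace $\Gamma$ by $\Gamma_q$ for large $q$.
\end{proof}

\subsection{From the Score to the Error}

Fix $J$, and set aside a set $\mathcal I$ of $2J$ of the added rows, $J$ from each class. Let $y'$ be a rearrangement of their labels. Let $\ell(y')$ be the likelihood ratio of the law of $K$ under $y'$ to its law under the true labels. We show that, under the true labels and jointly in $y'$,
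\begin{equation}\label{eq:LAN}
\log\ell(y')\ \to_d\ \frac12\sum_{l\in\mathcal I}(y'_l-y_l)\xi_l,\qquad \xi_l\sim\mathcal N(y_lD,2D)\ \text{independent}.
\end{equation}
On the right, the parameters take their limiting values.

Realize the rearrangement by a signed permutation matrix $e^\Omega$ of determinant one, with $\Omega$ skew-symmetric and supported on $\mathcal I\times\mathcal I$. Put $O_t=e^{t\Omega}$ and $L_t=O_tLO_t^T$. Let $\ell_t$ be the density of the law of $O_tKO_t^T$ with respect to that of $K$. It is the conditional mean of a ratio of densities \eqref{eq:density}, so it is smooth in $t$. Also $\ell_0=1$ and $\ell_1=\ell(y')$. Differentiation gives $\dot\ell_t=\ell_t\,\sigma(O_t^TKO_t)$, where
\[
\sigma(K)=n\,\E_K\langle\widetilde Y,\Omega Y\rangle=\tfrac12\tr\Omega(Q^T-Q).
\]
Let $\sigma_q(K)=\frac12\tr[(\Omega L-L\Omega)\Gamma_q]$. Proposition~\ref{prop:score} and exchangeability give $\lim_q\limsup_n\E|\sigma-\sigma_q|=0$.

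Write $\Gamma_q(L_u)$ for $\Gamma_q$ computed with $L_u$ in place of $L$. By Lemma~\ref{lem:clt}(iii), uniformly in $t\in[0,1]$,
\[
\Lambda_t:=\int_0^t\sigma_q(O_u^TKO_u)\,du=\frac12\int_0^t\tr\dot L_u\Gamma_q(L_u)\,du=\frac12\tr(L_t-L)\Gamma_q+o_P(1).
\]
We have $\tr(L_t-L)=0$ and $B_q\le D$. By Lemma~\ref{lem:clt}(ii), $\sup_t|\Lambda_t|$ is thus asymptotically tight, uniformly in $q$. Differentiating $\ell_te^{-\Lambda_t}$, we get for every $M>0$
\[
\E\Big[1_{\{\sup_t|\Lambda_t|\le M\}}\big|\ell_1e^{-\Lambda_1}-1\big|\Big]\le e^M\int_0^1\E\big[\ell_t\,|\sigma-\sigma_q|(O_t^TKO_t)\big]dt=e^M\,\E|\sigma-\sigma_q| .
\]
Let $n$, then $q$, then $M$ tend to infinity. Lemma~\ref{lem:clt}(ii) yields \eqref{eq:LAN}. Since $\sum y_l'^2=\sum y_l^2$, its right side is exactly the log-likelihood ratio for independent observations $\mathcal N(y'_lD,2D)$.

Now suppose that $\phi$ has error at most $e$ for every rotation of the pair. Rotate all the data by an independent Haar matrix. Apply $\phi$ to each row in $\mathcal I$, using the original training rows. The rotated data can be simulated from $K$ alone. This gives an estimator of $y'$ from $K$ whose expected fraction of errors is at most $e$.

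For uniform $y'$, the Bayes risk of this problem is the expectation of a nonnegative continuous function of the ratios $\ell(y')$. By \eqref{eq:LAN} and Fatou's lemma, $\liminf e\ge e_J$, where $e_J$ is the Bayes risk in the Gaussian experiment.

It remains to remove the constraint that the labels be balanced. Suppose that the $2J$ labels in the Gaussian experiment are independent and fair. Given the observations, the errors of any estimator are independent, and each has probability at least the smaller posterior probability. These minima are independent with mean $\Psi(D)$. Two applications of Hoeffding's inequality show that the fraction of errors is below $\Psi(D)-t$ with probability at most $2e^{-Jt^2}$. The labels are balanced with probability at least $1/(2J+1)$. Conditioning on this event gives $\liminf_{J\to\infty}e_J\ge\Psi(D)$. \qed

\section{Proof of Corollaries \ref{cor:phase} and \ref{cor:spike}}\label{app:cor}

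\emph{Corollary \ref{cor:phase}.} By Lemma~\ref{lem:det}(i), the restriction of $\mathcal T$ to one block converges to a map $\mathcal T_*$ of fixed dimension. Its spectral radius is $\varrho$, and $d_k=(J^2/n)\Tr\mathcal T_*^k+o(1)$. The case $\varrho<1$ follows from Theorem~\ref{th:main}. If $\varrho\ge1$, simultaneous Diophantine approximation gives infinitely many $k$ for which the $k$th powers of all nonzero eigenvalues of $\mathcal T_*$ have arguments in $[-\pi/3,\pi/3]$. For these $k$, $\Tr\mathcal T_*^k\ge1/2$. All the $d_k$ are nonnegative, so Theorem~\ref{th:rule} gives $\epsilon(\widehat\phi)\to0$.

\emph{Corollary \ref{cor:spike}.} Put $P=\Sigma-I$, $\mathcal S_1=c^{-1}P\otimes P$ and $\mathcal S_2=c^{-1}\Delta\otimes\Delta$. Then $\mathcal S_1+\mathcal S_2=\sum_i\frac{n_i}pP_i\otimes P_i$, and by hypothesis $(\mathcal S_1+\mathcal S_2)(I)\preceq(1-\eta)I$ for some $\eta>0$. In particular $P^2\preceq(1-\eta)cI$, which gives Assumption~\ref{A4}.

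By Lemma~\ref{lem:det}(i), we may compute $w$ and $\nu$ for a white population, at a cost $o(1)$. On the continuous part of the support,
\[
w=1+\sqrt c\,e^{\mathrm it},\qquad \lambda=|w|^2,\qquad d\nu=\frac{2c\sin^2t}{\pi\lambda}\,dt,\qquad 0<t<\pi .
\]
With $U_j$ the Chebyshev polynomials of the second kind, $c|w-s|^{-2}=\sum_j((s-1)/\sqrt c)^jU_j(\cos t)$. Their orthonormality and three-term recurrence give
\[
\int a(\lambda,s)a(\lambda,s')\,d\nu(\lambda)=\frac{c+s+s'-1}{c-(s-1)(s'-1)}-1=\frac{ss'}{c-(s-1)(s'-1)} .
\]
So, up to $o(1)$, $\mathcal T$ is conjugate by $\Sigma^{1/2}\otimes\Sigma^{1/2}$ to $\mathcal T'=(1-\mathcal S_1)^{-1}\mathcal S_2$. From $\mathcal S_2(I)\preceq(1-\eta)(1-\mathcal S_1)(I)$ we get $\mathcal T'(I)\preceq(1-\eta)I$, and hence $\varrho<1$. Finally,
\[
D=\frac1n\Tr\big[(1-\mathcal S_1-\mathcal S_2)^{-1}\mathcal S_2\big]+o(1),
\]
and the second part of Theorem~\ref{th:main} gives the stated formula. \qed

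\end{document}
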